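\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator*{\Min}{minimize}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Lower bounds for exact, hybrid and proximal alternating minimization under a coupling bound alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Cheng proved an $\mathcal{O}(1/k)$ rate for proximal alternating minimization on convex problems in which only the Lipschitz constant $L$ of the coupling between the two blocks is controlled. We ask how far this rate can be improved. Consider any randomized method that makes $N$ queries, each returning either all derivatives at a point or the solution of a block subproblem. Suppose that proximal terms are available in $m\in\{0,1,2\}$ of the blocks, and that the other blocks are minimized exactly. We prove that, in dimension polynomial in $N$, the worst-case error is $\Omega(LR^2/N^{1+m/2})$, where $R$ is the radius of the initial level set. We give matching upper bounds for $m=0$ and $m=2$. Thus, on this class, plain alternating minimization has the optimal order among methods built from exact block minimization and derivatives, and the order $1/N^2$ requires proximal terms in both blocks. The sharp order for $m=1$ is left open.
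\end{abstract}

\section{Introduction}
We study the convex problem with two blocks of variables
\begin{equation}\label{problem}
\Min_{x\in\RR^{n_1},\,y\in\RR^{n_2}}\ \Psi(x,y):=f(x)+H(x,y)+g(y),
\end{equation}
and methods assembled from the subproblems of the scheme
\begin{subequations}\label{AAM}
\begin{align}
&x^{k+1}\in\arg\min_x\{H(x,y^k)+f(x)+\tfrac{c_k}{2}\|x-x^k\|^2\},\\
&y^{k+1}\in\arg\min_y\{H(x^{k+1},y)+g(y)+\tfrac{d_k}{2}\|y-y^k\|^2\}.
\end{align}
\end{subequations}
Zero weights give the alternating minimization (AM) method. Positive weights give the proximal method of \cite{attouch}, which, following \cite{ZC}, we call the augmented alternating minimization (AAM) method.

The $\mathcal{O}(1/k)$ rate of AM was proved in \cite{BT,beck}, and its constant was refined analytically in \cite{both} and numerically in \cite{kamri}. These results need a Lipschitz gradient inside at least one block. Zhang and Cheng \cite[Theorem 3]{ZC} found that AAM needs no such assumption. If $\nabla_xH(x^k,\cdot)$ is $L$-Lipschitz for every $k$ and the weights lie in $[\rho_1,\rho_2]$ with $\rho_1>0$, then for $k\geq2$
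\begin{equation}\label{ZCbound}
\Psi(x^k,y^k)-\Psi^*\leq\max\left\{2^{-(k-1)/2}(\Psi(x^0,y^0)-\Psi^*),\ \frac{8R^2(\rho_2+L)^2}{\rho_1(k-1)}\right\}.
\end{equation}
Here $\Psi^*$ is the optimal value and $R$ is the radius of the initial level set. The constant $L$ measures only the coupling, so the curvature inside each block may be arbitrary.

There are two natural ways to try to improve \eqref{ZCbound}. One is to let the weights vanish. The other is to reach the order $1/k^2$. Accelerated methods with exact block steps are known when $H$ is quadratic \cite{CP}, and under Lipschitz assumptions on the gradient inside the blocks \cite{hong,DO,guminov}. To our knowledge, it was not known whether such methods exist under a coupling bound alone.

We show that each improvement is possible, but that they cannot be combined. The table lists dimension-free worst-case errors after $N$ queries, up to absolute constants, when the coupling bound holds on the whole space. Derivatives of all orders may be used in every row.
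\begin{center}
\begin{tabular}{lcc}
\hline
Block subproblems & Lower bound & Upper bound\\
\hline
exact in both blocks & $LR^2/N$ & $LR^2/N$\\
proximal in one block, exact in the other & $LR^2/N^{3/2}$ & $LR^2/N$\\
proximal in both blocks & $LR^2/N^2$ & $LR^2/N^2$\\
\hline
\end{tabular}
\end{center}
The lower bounds in the first two rows are our main contribution. They remain valid if the exact blocks also admit polynomially small proximal weights with bounded centers. The remaining entries have short proofs and show what these bounds mean. The last upper bound is an instance of the accelerated inexact proximal method of Monteiro and Svaiter \cite{MS}. A decoupling in the same spirit, for saddle problems, appears in \cite{LRS}.

The closest earlier lower bound that we know is that of Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB}, who ruled out acceleration of Bregman gradient methods under relative smoothness. Their problem class and oracle differ from ours, and involve no bound on a mixed derivative. Like them and \cite{GN}, we smooth a nonsmooth function that discloses its coordinates a few at a time, an idea going back to \cite{NY}. We handle randomization with random orthonormal vectors and flat zones, as in \cite{WS}. These known tools give the lower bound in the last row. The new ingredient is a nonconvex coupling term whose convexity is restored by a block-separable penalty, which adds nothing to $L$.

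Section 2 contains three elementary lemmas and the oracle model. Section 3 states the theorems and outlines the construction. Section 4 draws consequences, Section 5 lists what remains open, and Section 6 gives the proofs.

\section{Mathematical Preliminaries}
Throughout, $f$ and $g$ are proper, closed and convex, and $H$ is convex and continuously differentiable on the whole space. Norms are Euclidean, $z=(x,y)$, and $u_+=\max\{u,0\}$.

\subsection{Basic properties}
\begin{lemma}[{\cite[Theorem 2.1.5]{nesterov}}]\label{coco}
If $h:\RR^n\to\RR$ is convex and $\nabla h$ is $\lambda$-Lipschitz, then for all $y,y'$,
$$h(y')-h(y)-\langle\nabla h(y),y'-y\rangle\geq\tfrac1{2\lambda}\|\nabla h(y')-\nabla h(y)\|^2.$$
\end{lemma}

\begin{lemma}\label{sweep}
Let one iteration of \eqref{AAM} with weights $c,d\geq0$ lead from $\bar z$ to $z^+$. Then
\begin{equation}\label{G}
G=\big(c(\bar x-x^+)+\nabla_xH(x^+,y^+)-\nabla_xH(x^+,\bar y),\ d(\bar y-y^+)\big)\in\partial\Psi(z^+),
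\end{equation}
and $\Psi(\bar z)-\Psi(z^+)\geq c\|\bar x-x^+\|^2+d\|\bar y-y^+\|^2$.
\end{lemma}
\begin{proof}
The optimality conditions are $c(\bar x-x^+)\in\nabla_xH(x^+,\bar y)+\partial f(x^+)$ and $d(\bar y-y^+)\in\nabla_yH(z^+)+\partial g(y^+)$. They give \eqref{G}. Adding the two corresponding subgradient inequalities, taken at $\bar x$ and $\bar y$, gives the decrease.
\end{proof}

Our hard instances couple the blocks through the smoothed maximum
$$\Theta(u,u')=\max_{0\leq\theta\leq1}\{\theta(1-\theta)-\theta u-(1-\theta)u'\},\qquad u,u'\in\RR.$$
The maximizer is $\theta=\min\{1,\frac12(1-u+u')_+\}$, and $\partial_u\Theta=-\theta$. The next lemma follows directly.

\begin{lemma}\label{theta}
The function $\Theta$ is symmetric and nonincreasing in each argument. It satisfies $\Theta(u,u')\geq-u$ and $\Theta(u,u)=\frac14-u$. If $u\geq u'+1$, then $\Theta(u,u')=-u'$. The derivative $\partial_u\Theta$ is $\frac12$-Lipschitz in $u'$.
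\end{lemma}

\subsection{A uniform oracle model}
A method knows $N$, $L$, $R$ and the dimensions, and starts at $z^0=0$. It can make two kinds of queries.
\begin{description}
\item[Derivative query.] It submits any $z$ and receives the value of $H$ and its existing derivatives of all orders at $z$.
\item[Block query.] It submits any $y$, a weight $c\geq0$ and a center $\bar x$, and receives a minimizer of $H(\cdot,y)+f+\frac c2\|\cdot-\bar x\|^2$. Queries in the $y$-block are symmetric.
\end{description}
Each block is declared \emph{free} or \emph{restricted}. In a free block all weights and centers are allowed. In a restricted block a query must satisfy
\begin{equation}\label{weak}
c=0,\qquad\text{or}\qquad c\leq L(200N)^{-6}\ \text{ and }\ \|\bar x\|\leq R.
\end{equation}
A \emph{method of type $m$} has $m$ free blocks. Its $N$ queries and its output are arbitrary measurable functions of a random seed and of the earlier answers, subject to \eqref{weak} in restricted blocks. No linear span condition is imposed.

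AM has type $0$ and AAM has type $2$. The hybrid of \eqref{AAM} with arbitrary $c_k$ and $d_k=0$ has type $1$. Our hard instances have $f=g=0$, so a proximal linearized step on them is a gradient step. The bound for type $0$ therefore also covers PALM \cite{BST} and the two variants introduced in \cite{ZC}.

\section{Main results}
\subsection{Assumptions and complexity results}
\begin{assumption}\label{level}
$\Psi(z^0)$ is finite, the set $\{z:\Psi(z)\leq\Psi(z^0)\}$ is compact, and each of its points is within distance $R$ of each minimizer of $\Psi$.
\end{assumption}

\begin{assumption}\label{coupling}
For a constant $L>0$ and all $x,y,y'$,
$$\|\nabla_xH(x,y)-\nabla_xH(x,y')\|\leq L\|y-y'\|.$$
\end{assumption}

\begin{theorem}[The lower bounds]\label{lower}
Let $N\geq1$, $L,R>0$, $m\in\{0,1,2\}$ and $n_1=n_2=n\geq10^5(32N)^7$. For every method of type $m$ with $N$ queries, there is an instance of \eqref{problem} satisfying Assumptions \ref{level} and \ref{coupling} on which the output $z^{\rm out}$ obeys
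$$\Psi(z^{\rm out})-\Psi^*\geq\frac{LR^2}{162\,(32N)^{1+m/2}}$$
with probability at least $9/10$. In this instance $f=g=0$, and $H$ is infinitely differentiable and strongly convex.
\end{theorem}

Every query on this instance has a unique answer, so the bound does not rely on an adversarial choice of minimizers or subgradients. The modulus of strong convexity and the curvature inside the blocks depend on $N$.

The next theorem removes $\rho_1$ from \eqref{ZCbound}. With $\rho=0$ it shows that Theorem \ref{lower} is sharp for $m=0$.

\begin{theorem}[The rate of AM and AAM]\label{upper}
Suppose that Assumption \ref{level} holds. Let $\{z^k\}$ be generated by \eqref{AAM} with $0\leq c_k,d_k\leq\rho$, and suppose that the inequality in Assumption \ref{coupling} holds at least for $x\in\{x^k:k\geq1\}$. Then, for $k\geq1$,
$$\Psi(z^k)-\Psi^*\leq\frac{6\max\{L,\rho\}R^2}{k+1}.$$
\end{theorem}

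For acceleration, fix $\lambda>0$, put $\xi^0=z^0$, and iterate
\begin{equation}\label{acc}
\bar z^k=\frac{kz^k+2\xi^k}{k+2},\qquad z^{k+1}=\text{one iteration of \eqref{AAM} from }\bar z^k,\qquad \xi^{k+1}=\xi^k-\frac{k+1}{2\lambda}G^k.
\end{equation}

\begin{theorem}[The accelerated rates]\label{fast}
Let $z^*$ minimize $\Psi$ and let $\Psi(z^0)$ be finite. The scheme \eqref{acc} satisfies
$$\Psi(z^k)-\Psi^*\leq\frac{2\lambda\|z^0-z^*\|^2}{k(k+1)},\qquad k\geq1,$$
in each of the following cases.
\begin{description}
\item[(i)] Assumption \ref{coupling} holds, $c_k=d_k=\lambda=L$, and $G^k$ is given by \eqref{G}.
\item[(ii)] $\nabla_yH(x,\cdot)$ is $\lambda$-Lipschitz for every $x$, $c_k=d_k=0$, the subproblems have solutions, and $G^k=(0,\nabla_yH(x^{k+1},\bar y^k)-\nabla_yH(z^{k+1}))$.
\end{description}
\end{theorem}

An iteration of \eqref{acc} costs four queries, so case (i) shows that Theorem \ref{lower} is sharp for $m=2$. Case (ii) is a composite relative of the results in \cite{CP,hong,DO,guminov}. It shows that the bounds for $m=0,1$ would fail if the curvature inside even one block were at most a constant multiple of $L$.

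\subsection{Proof sketch}
Take $T$ of order $N$ and hide $T$ random orthonormal vectors. Before a final smoothing, the hard instance is
\begin{equation}\label{Phi}
\Phi(x,y)=\Theta(s_1(x),s_2(y))+q_1(x)+q_2(y).
\end{equation}
The \emph{score} $s_i$ rises from about $0$ to $T$ over a distance of order $\sqrt T$, and $q_i$ is a penalty. By Lemma \ref{theta}, a block gains nothing by raising its score more than one unit above the other score. We establish two properties.
\begin{description}
\item[(a)] The instance is convex, $R^2=\mathcal{O}(T)$, and $L$ is half the product of the Lipschitz constants of the scores.
\item[(b)] A point formed without knowing more than $k$ hidden vectors has score at most $k+2$, and a query discloses at most five more vectors.
\end{description}
The error after $N$ queries is then of order $T$. In a free block we use a classical concave score with Lipschitz constant $T$. In a restricted block we achieve the constant $\sqrt T$. Hence $L$ is of order $T^{1+m/2}$, which gives the exponents in Theorem \ref{lower}.

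A concave score with constant $\sqrt T$ would not work, since a bounded number of gradient steps would raise it by a constant fraction of $T$. We use a nonconcave score that is flat in the undiscovered directions. The penalty $q_i$ restores convexity. It also makes the block minimizer use the hidden vectors in order, instead of spreading over all of them.

\section{Applications}
We begin with a model in which the coupling bound is the natural assumption. Let $\alpha_1,\alpha_2$ be differentiable convex losses with Lipschitz constants $M_1,M_2$, and for $\nu>0$ let
$$H(x,y)=\nu\log\big(\exp(\alpha_1(x)/\nu)+\exp(\alpha_2(y)/\nu)\big).$$
The logistic function is $\frac14$-Lipschitz, so Assumption \ref{coupling} holds with $L=M_1M_2/(4\nu)$. Neither block need have a Lipschitz gradient. Under Assumption \ref{level}, Theorem \ref{upper} gives the order $1/k$ for AM, and Theorem \ref{fast}(i) gives the order $1/k^2$ with proximal subproblems.

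Next, suppose that AM is modified by momentum, restarts, line searches or Newton steps, with all queries counted. The result is a method of type $0$. By Theorem \ref{lower}, it has no dimension-free guarantee $o(LR^2/N)$ under Assumptions \ref{level} and \ref{coupling} alone.

Finally, consider the price of small weights. Let a method use only weights at most $\rho\leq200^{-6}L$, with $\rho>0$, and centers of norm at most $R$. Suppose that, under Assumptions \ref{level} and \ref{coupling}, it guarantees the error $CLR^2/N^2$ for every $N$ and every dimension. For $N=\lfloor(L/\rho)^{1/6}/200\rfloor$ it has type $0$, and Theorem \ref{lower} gives
$$C\geq\frac1{5184}\left\lfloor\frac{(L/\rho)^{1/6}}{200}\right\rfloor.$$
So a polynomial loss in $L/\rho$ is unavoidable for such methods at the order $1/k^2$, although Theorem \ref{upper} removes it at the order $1/k$.

\section{Discussion}
Under a coupling bound alone, the proximal terms of AAM are unnecessary for the order $1/k$ proved in \cite{ZC}, while in our oracle model both are necessary for the order $1/k^2$. Two gaps remain. For type $1$ we only know that the optimal exponent lies in $[1,3/2]$. We have also not optimized the exponent $6$ in \eqref{weak}, and we do not know the exact complexity for intermediate weights, or for small weights with unbounded centers. The lower bounds concern large dimensions and say nothing about asymptotic rates on a fixed instance.

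\section{Proof details}

\subsection{Proof of Theorem \ref{lower}}
Set
$$T=32N,\quad \eta=\frac1{8T^2},\quad \gamma=\frac1{4T},\quad \delta=\frac{\gamma\eta}2=\frac1{64T^3},\quad L_0=\tfrac12T^{1+m/2},\quad R_0=9\sqrt T.$$
Replacing $\Psi(z)$ by $\frac{LR^2}{L_0R_0^2}\Psi(R_0z/R)$ turns the parameters $(L_0,R_0)$ into $(L,R)$ and preserves the oracle model, including \eqref{weak}. We may therefore assume $L=L_0$ and $R=R_0$. The claimed error is then $T/4$.

\medskip\noindent\textbf{Step 1: construct the scores and penalties.}
Let $e$ be the first coordinate vector of $\RR^n$, and let $v_1,\dots,v_T$ be an orthonormal frame in $e^\perp$. For $x\in\RR^n$ write
$$t=\sqrt T\langle e,x\rangle,\qquad w_j=\langle v_j,x\rangle,\qquad b=\sqrt T\|x\|-3T.$$
The index $j$ runs over $1,\dots,T$. For a \emph{free} block define
\begin{equation}\label{free}
s=\min\{-b,\ \min_j(Tw_j+j)\},\qquad q=0.
\end{equation}

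For a \emph{restricted} block, first define
\begin{gather*}
P=\sum_j(w_j-\eta)_+,\qquad S=\sum_j\min\{1,(w_j-\eta)_+\},\qquad M=\sum_j\min\Big\{1,\ \min_{i\leq j}(w_i+3i\eta)\Big\},\\
\tau=\min\{t,S+1\},\qquad E=t-\tau,\qquad Q=(t+P-2M)_+.
\end{gather*}
Thus the visible coordinate $t$ counts toward $\tau$ only as far as the hidden coordinates support it. Next, for $u\in\RR$ and $i=0,\dots,T$, let $\phi_i(u)=(u-i)_+$, and put
$$\sigma_j=\phi_{j-1}-\phi_j,\qquad F=\sum_j(\phi_{j-1}+\phi_j),\qquad D(u,w)=\sum_j\big(|w_j-\sigma_j(u)|-\eta\big)_+.$$
Note that $\sigma_j(u)=0$ for $u\leq j-1$. The function $F$ vanishes on $(-\infty,0]$, has slope at least $1$ on $[0,\infty)$, and satisfies $F(T)=T^2$. Finally, define
\begin{equation}\label{restricted}
r=2Q+E+\gamma F(\tau)+\gamma D(\tau,w),\qquad s=\min\{\tau,-b\},\qquad q=\max\{r,\beta b\},
\end{equation}
with $\beta>0$ chosen below. All four terms of $r$ are nonnegative.

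A superscript $[K]$ means that $w_j$ is replaced by $0$ for all $j>K$. Such a \emph{truncated} function depends on the frame only through $v_1,\dots,v_K$.

The function $r$ is a Lipschitz function of $(t,w)$ that vanishes at $0$. Hence $r$ and its truncations are at most $C_T\|x\|$, where $C_T$ depends only on $T$. Take $\beta=4C_T/\sqrt T$. For $\|x\|\geq4\sqrt T$ we have $b\geq\sqrt T\|x\|/4$, and so
\begin{equation}\label{far}
q=\beta b\quad\text{and}\quad s=\min\{t,-b\}\qquad\text{if }\|x\|\geq4\sqrt T,
\end{equation}
for a restricted block, with or without truncation.

\begin{lemma}\label{convex}
For both kinds of block, with or without truncation, $q\geq0$ and the functions $q$ and $q-s$ are convex. The score $s$ is $T$-Lipschitz in a free block and $\sqrt T$-Lipschitz in a restricted block.
\end{lemma}
\begin{proof}
The free case is immediate. In the restricted case, $s$ is the minimum of $t$, $S+1$ and $-b$, each of which is $\sqrt T$-Lipschitz. The rest of the proof uses only that $(t,w)$ is linear in $x$, so it also covers truncations.

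The functions $P$, $-M$ and $P-S=\sum_j(w_j-\eta-1)_+$ are convex. In particular $Q$ is convex. Moreover,
$$M\leq\sum_j\min\{1,w_j+3j\eta\}\leq S+\sum_j(3j+1)\eta\leq S+\tfrac12.$$
If $E>0$, then $t>S+1$, and $P\geq S$ gives $t+P-2M>0$. Therefore, at every point,
$$Q+E=\max\{0,\ t-2M+(P+E)\},\qquad P+E=\max\{P,\ t-1+(P-S)\}.$$
So $Q+E$ is convex. Taking convex combinations of $Q$ and $Q+E$, we find that
\begin{equation}\label{kappa}
2Q+E+\kappa\tau=2\big(Q+\tfrac{1-\kappa}2E\big)+\kappa t\quad\text{is convex whenever }|\kappa|\leq1.
\end{equation}

Next,
$$F(u)+D(u,w)=\sum_j\max\{\phi_{j-1}(u)+\phi_j(u),\ \ w_j-\eta+2\phi_j(u),\ \ -w_j-\eta+2\phi_{j-1}(u)\}.$$
This is a maximum of finitely many functions $\alpha u+\ell(w)$, with $\ell$ affine and $0\leq\alpha\leq2T$. For $\theta\in\{0,1\}$, the function $r-\theta\tau$ is thus the maximum of the functions
$$2Q+E+(\gamma\alpha-\theta)\tau+\gamma\ell(w).$$
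They are convex by \eqref{kappa}. Hence $r$, $r-\tau$, $q$ and $r-s=\max\{r-\tau,r+b\}$ are convex.

The convexity of $q-s$ now follows from the identity
$$q-s=\max\big\{r-s,\ \beta b+\max\{-t,b\}\big\}.$$
If $b\geq0$, it holds because $-s=\max\{-t,b\}$. If $b<0$, both sides equal $r-s$, because $\beta b<0\leq r$ and $\max\{-t,b\}\leq-s$.
\end{proof}

We will use the comparison points
$$a(u)=\frac u{\sqrt T}\,e+\sum_j\sigma_j(u)v_j,\qquad0\leq u\leq T.$$
The numbers $\sigma_j(u)$ lie in $[0,1]$, are nonincreasing in $j$, and sum to $u$. Hence $\|a(u)\|^2\leq2T$. At $a(u)$ we have $t=u$, $P\leq u\leq M$, $S\geq u-T\eta$, and $-b\geq T$. It follows that $\tau=u$ and $Q=E=D=0$. In a restricted block this gives
\begin{equation}\label{path}
s(a(u))=u,\qquad q(a(u))=\gamma F(u).
\end{equation}
Together with \eqref{free}, we obtain for both kinds of block
\begin{equation}\label{ends}
s(0)\geq0,\qquad q(0)=0,\qquad s(a(T))\geq T,\qquad q(a(T))\leq T/4.
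\end{equation}

\medskip\noindent\textbf{Step 2: prove property (a).}
Define $\Phi$ by \eqref{Phi}, taking $(s_i,q_i)$ from \eqref{free} or \eqref{restricted} according to the kind of block $i$. Then
$$\Phi(x,y)=\max_{0\leq\theta\leq1}\big\{\theta(1-\theta)+(q_1-\theta s_1)(x)+(q_2-(1-\theta)s_2)(y)\big\}.$$
By Lemma \ref{convex}, $\Phi$ and its truncations are convex. They are also Lipschitz, with a constant depending only on $T$.

Choose a smooth even probability density $\omega$ on $\RR^{2n}$, supported in a ball about $0$ of radius at most $\eta/4$. By Jensen's inequality and Lipschitz continuity, a small enough radius ensures
\begin{equation}\label{mollify}
\Phi\leq\Phi*\omega\leq\Phi+\delta/3
\end{equation}
for all frames and all truncations. With $\mu=\delta/(6T)$, our instance and its truncations are
$$\Psi=H=\Phi*\omega+\mu\|z\|^2,\qquad\Psi^{[K]}=\Phi^{[K]}*\omega+\mu\|z\|^2.$$
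They are infinitely differentiable and strongly convex.

Separable terms cancel in a mixed difference. Lemmas \ref{theta} and \ref{convex} therefore give
\begin{align*}
|\Phi(x,y)-\Phi(x,y')-\Phi(x',y)+\Phi(x',y')|&\leq\tfrac12|s_1(x)-s_1(x')|\,|s_2(y)-s_2(y')|\\
&\leq L_0\|x-x'\|\,\|y-y'\|.
\end{align*}
The last bound survives convolution and the addition of $\mu\|z\|^2$. So $\Psi(\cdot,y)-\Psi(\cdot,y')$ is $L_0\|y-y'\|$-Lipschitz, which is Assumption \ref{coupling}.

By \eqref{ends} and \eqref{mollify},
\begin{equation}\label{values}
\Psi(0)\leq\tfrac14+\tfrac\delta3\leq1,\qquad\Psi^*\leq\Psi(a(T),a(T))\leq\tfrac14-T+\tfrac T2+\delta\leq1-\tfrac T2.
\end{equation}
On the other hand,
\begin{equation}\label{below}
\Psi(x,y)\geq\Phi(x,y)\geq-s_1(x)\geq\sqrt T\|x\|-3T,
\end{equation}
and likewise for $y$. If $\Psi(z)\leq\Psi(0)$, both blocks thus have norm at most $3\sqrt T+1/\sqrt T$, and so $\|z\|\leq R_0/2$. This proves Assumption \ref{level}.

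\medskip\noindent\textbf{Step 3: prove property (b).}
Call $x\in\RR^n$ \emph{$k$-blind} if
$$|\langle v_j,x\rangle|\leq\frac{\eta\|x\|}{10\sqrt T}\qquad\text{for all }j>k.$$
Let $U(x)$ be the closed ball of radius $\eta/2$ about $x$. In this step $k\geq0$ and $K=k+5\leq T$.

\begin{lemma}\label{local}
Let $x$ be $K$-blind and let $x'\in U(x)$. The following hold at $x'$.
\begin{description}
\item[(i)] In a free block, $\min\{s,K\}=\min\{s^{[K]},K\}$.
\item[(ii)] In a restricted block, $(s,q)=(s^{[K]},q^{[K]})$, provided that $w_K\leq2\eta$ and $\tau^{[K]}\leq K$.
\item[(iii)] If $x$ is $k$-blind, then in either kind of block $(s,q)=(s^{[K]},q^{[K]})$ and $s\leq k+2$.
\end{description}
\end{lemma}
\begin{proof}
Suppose first that $\|x\|\geq5\sqrt T$. Then $\|x'\|\geq4\sqrt T$ and $s(x')\leq-b(x')\leq-\sqrt T\|x\|/8<0$. In a restricted block, truncation has no effect by \eqref{far}. In a free block, for $j>K$,
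$$Tw_j(x')+j\geq-\sqrt T\eta\|x\|/10-T\eta/2+1\geq-b(x'),$$
and also $j\geq-b(x')$. So these entries do not affect the minimum in \eqref{free}, before or after truncation. All three claims follow.

Now let $\|x\|<5\sqrt T$. Then $|w_j|\leq\eta$ at $x'$ for all $j>K$. Hence $Tw_j+j\geq K$ for these $j$, before and after truncation, which proves (i).

For (ii), truncation leaves $P$ and $S$ unchanged, and hence also $\tau$ and $E$. It leaves $M$ unchanged because, for $j>K$, the inequalities
$$w_j+3j\eta\geq(3K+2)\eta\geq w_K+3K\eta$$
hold before and after truncation. It leaves $D(\tau,w)$ unchanged because $\sigma_j(\tau)=0$ for $j>K$, so that these summands vanish in both cases.

For (iii), we have $|w_j|\leq\eta$ for all $j>k$. In a restricted block, $w_K\leq\eta$ and $s\leq\tau=\tau^{[K]}\leq S+1\leq k+1$, so (ii) applies. In a free block, both $s$ and $s^{[K]}$ are at most $Tw_{k+1}+k+1\leq k+2$, so (i) applies.
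\end{proof}

If $\Phi=\Phi^{[K]}$ on $U(x)\times U(y)$, then $\Psi=\Psi^{[K]}$ near $(x,y)$, by the choice of $\omega$. Lemma \ref{local}(iii) therefore shows that \emph{a derivative query with two $k$-blind components has the same answer for $\Psi$ and $\Psi^{[K]}$}. Block queries are handled by the next lemma, which holds equally with the blocks exchanged.

\begin{lemma}\label{block}
Consider an allowed query $(y,c,\bar x)$ in the $x$-block, and let $\hat x$ be its answer for $\Psi^{[K]}$. If $y$ is $k$-blind and $\hat x$ is $K$-blind, then $\hat x$ is also its answer for $\Psi$.
\end{lemma}
\begin{proof}
It suffices to show that $\Phi=\Phi^{[K]}$ on $U(\hat x)\times U(y)$. Indeed, $\hat x$ is then a local minimizer of the strongly convex subproblem for $\Psi$. By Lemma \ref{local}(iii), on $U(y)$ the pair $(s_2,q_2)$ is unaffected by truncation and $s_2\leq k+2$.

Suppose that the $x$-block is free. For $u'\leq k+2$, Lemma \ref{theta} gives $\Theta(u,u')=\Theta(\min\{u,K\},u')$. The claim follows from Lemma \ref{local}(i).

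Suppose now that the $x$-block is restricted. Put
$$\psi(u)=\Theta(u,s_2(y))+\gamma F(u).$$
This function is nonincreasing on $(-\infty,0]$ and has slope at least $\gamma$ on $[k+3,\infty)$. It therefore has a global minimizer $u_0\in[0,k+3]$. The coordinates of $a(u_0)$ are unaffected by truncation, so \eqref{path} gives
$$\Phi^{[K]}(a(u_0),y)=\psi(u_0)+q_2(y).$$
Write $\hat\tau=\tau^{[K]}(\hat x)$ and $\hat w=w^{[K]}(\hat x)$. Since $\Theta$ is nonincreasing, \eqref{restricted} gives
$$\Phi^{[K]}(\hat x,y)\geq\psi(\hat\tau)+\gamma D(\hat\tau,\hat w)+q_2(y).$$

We have $\mu\|a(u_0)\|^2\leq\delta/3$. By \eqref{weak}, either $c=0$, or $c\leq\frac12T^2(6T)^{-6}$ and $\|a(u_0)-\bar x\|\leq11\sqrt T$. In both cases $\frac c2\|a(u_0)-\bar x\|^2\leq\delta/3$. Comparing $\hat x$ with $a(u_0)$ in the truncated subproblem and using \eqref{mollify}, we get $\Phi^{[K]}(\hat x,y)\leq\Phi^{[K]}(a(u_0),y)+\delta$. Hence
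$$\big(\psi(\hat\tau)-\psi(u_0)\big)+\gamma D(\hat\tau,\hat w)\leq\gamma\eta/2.$$
Both terms on the left are nonnegative. The first forces $\hat\tau\leq k+3+\eta/2\leq K-1$, so $\sigma_K(\hat\tau)=0$. The second then forces $|\hat w_K|\leq3\eta/2$. On $U(\hat x)$ we thus have $w_K\leq2\eta$ and $\tau^{[K]}\leq K-1+\sqrt T\eta/2\leq K$. Lemma \ref{local}(ii) finishes the proof.
\end{proof}

\medskip\noindent\textbf{Step 4: choose the frame.}
Draw the frame uniformly at random, independently of the seed. Consider the \emph{ideal run}, in which query $i$ is answered using $\Psi^{[5i]}$. Given the seed, query $i$ is determined by $v_1,\dots,v_{5(i-1)}$, and its answer by $v_1,\dots,v_{5i}$. The output is determined by $v_1,\dots,v_{5N}$. Let $\mathcal{E}$ be the event that, in the ideal run,
\begin{itemize}
\item if query $i$ is a derivative query, both of its components are $5(i-1)$-blind;
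\item if query $i$ is a block query, its frozen block is $5(i-1)$-blind and its answer is $5i$-blind;
\item the first component of the output is $5N$-blind.
\end{itemize}
These conditions concern at most $2N+1\leq T$ vectors.

Given the seed and $v_1,\dots,v_k$, each $v_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension $n-1-k$. For a vector $x$ determined by this information, $\mathbb{E}\langle v_j,x\rangle^2\leq\|x\|^2/(n-1-k)$. Markov's inequality and a union bound give
$$\Pr(\mathcal{E}^c)\leq T^2\cdot\frac{100T/\eta^2}{n-1-T}=\frac{6400\,T^7}{n-1-T}\leq\frac1{10}.$$

On $\mathcal{E}$, Step 3 and induction on $i$ show that the actual run on $\Psi$ coincides with the ideal run. Lemma \ref{local}(iii) and \eqref{below} then give $\Psi(z^{\rm out})\geq-(5N+2)$. With \eqref{values},
$$\Psi(z^{\rm out})-\Psi^*\geq\tfrac T2-5N-3=11N-3\geq8N=\tfrac T4.$$
By averaging, there is a fixed frame for which this holds with probability at least $9/10$ over the seed. \qed

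\subsection{Proof of Theorem \ref{upper}}
We use the two estimates of \cite{beck,ZC}, namely sufficient decrease and a bound on the remaining error, but apply them to a virtual step with a larger weight. Put $\lambda=\max\{L,\rho\}$ and $A_k=\Psi(z^k)-\Psi^*$, and let $z^*$ be a minimizer.

\medskip\noindent\textbf{Step 1: compare with a virtual step.}
Let $\tilde y$ minimize $\Psi(x^{k+1},\cdot)+\frac\lambda2\|\cdot-y^k\|^2$. Put $\tilde z=(x^{k+1},\tilde y)$ and $\tilde A=\Psi(\tilde z)-\Psi^*$. We claim that $A_{k+1}\leq\tilde A$. If $d_k=\lambda$, then $\tilde y=y^{k+1}$. If $d_k<\lambda$, adding the inequalities that express the minimality of $\tilde y$ and $y^{k+1}$ gives $\|\tilde y-y^k\|\leq\|y^{k+1}-y^k\|$. The claim then follows from the minimality of $y^{k+1}$.

\medskip\noindent\textbf{Step 2: derive the recursion.}
Apply Lemma \ref{sweep} to the passage from $z^k$ to $\tilde z$, with weights $c_k$ and $\lambda$. Write $\Delta_x=\|x^{k+1}-x^k\|$ and $\Delta_y=\|\tilde y-y^k\|$. The subgradient $G\in\partial\Psi(\tilde z)$ in \eqref{G} satisfies
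$$\|G\|^2\leq(c_k\Delta_x+\lambda\Delta_y)^2+\lambda^2\Delta_y^2\leq3\lambda(c_k\Delta_x^2+\lambda\Delta_y^2)\leq3\lambda(A_k-\tilde A).$$
Both $z^k$ and $\tilde z$ lie in the initial level set, so $\tilde A\leq\langle G,\tilde z-z^*\rangle\leq R\|G\|$. With Step 1 this yields
\begin{equation}\label{rec}
A_{k+1}^2\leq3\lambda R^2(A_k-A_{k+1}).
\end{equation}
Applying $\langle p,p'\rangle\leq\frac14\|p+p'\|^2$ to the two proximal terms of $G$, we also obtain
$$A_{k+1}\leq\langle G,\tilde z-z^*\rangle\leq\tfrac\lambda4\|z^k-z^*\|^2+L\Delta_yR\leq3\lambda R^2,$$
because $\Delta_y\leq2R$.

Put $a_k=A_k/(3\lambda R^2)$. Then $a_1\leq1$, and \eqref{rec} reads $a_{k+1}+a_{k+1}^2\leq a_k$. Since $\frac2{k+1}\leq\frac2{k+2}+\frac4{(k+2)^2}$, induction gives $a_k\leq\frac2{k+1}$ for $k\geq1$. \qed

\subsection{Proof of Theorem \ref{fast}}
\noindent\textbf{Step 1: prove a lower model.}
We show that in both cases, for every $z$,
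\begin{equation}\label{model}
\Psi(z)\geq\Psi(z^{k+1})+\langle G^k,z-\bar z^k\rangle+\tfrac1{2\lambda}\|G^k\|^2.
\end{equation}

In case (i), \eqref{G} and Assumption \ref{coupling} give $\|G^k-L(\bar z^k-z^{k+1})\|\leq L\|\bar z^k-z^{k+1}\|$. Squaring yields $\langle G^k,\bar z^k-z^{k+1}\rangle\geq\|G^k\|^2/(2L)$. Now \eqref{model} follows from $G^k\in\partial\Psi(z^{k+1})$.

In case (ii), linearize $H$ at $(x^{k+1},\bar y^k)$. Add the subgradient inequalities for $-\nabla_xH(x^{k+1},\bar y^k)\in\partial f(x^{k+1})$ and $-\nabla_yH(z^{k+1})\in\partial g(y^{k+1})$. The result is
\begin{align*}
\Psi(z)\geq{}&\Psi(z^{k+1})+\langle G^k,z-\bar z^k\rangle\\
&+\big[H(x^{k+1},\bar y^k)-H(z^{k+1})-\langle\nabla_yH(z^{k+1}),\bar y^k-y^{k+1}\rangle\big].
\end{align*}
By Lemma \ref{coco}, the bracket is at least $\|G^k\|^2/(2\lambda)$.

\medskip\noindent\textbf{Step 2: apply the standard potential argument.}
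Let $A_k=\Psi(z^k)-\Psi^*$, $B_k=\frac{k(k+1)}{4\lambda}$ and $h_k=\frac{k+1}{2\lambda}$. Then
$$B_{k+1}=B_k+h_k\geq\lambda h_k^2,\qquad B_{k+1}\bar z^k=B_kz^k+h_k\xi^k.$$
Adding \eqref{model} at $z^k$ and at $z^*$, with weights $B_k$ and $h_k$, gives
$$B_kA_k-B_{k+1}A_{k+1}\geq h_k\langle G^k,z^*-\xi^k\rangle+\tfrac{h_k^2}2\|G^k\|^2=\tfrac12\|\xi^{k+1}-z^*\|^2-\tfrac12\|\xi^k-z^*\|^2.$$
Summing over the iterations, we obtain $B_kA_k\leq\frac12\|z^0-z^*\|^2$. \qed

\begin{thebibliography}{99}
\bibitem{attouch} H. Attouch, J. Bolte, P. Redont and A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--{\L}ojasiewicz inequality. \emph{Math. Oper. Res.} 35, 2010.
\bibitem{beck} A. Beck. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. \emph{SIAM J. Optim.} 25, 2015.
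\bibitem{BT} A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{BST} J. Bolte, S. Sabach and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.} 146, 2014.
\bibitem{both} J. W. Both. On the rate of convergence of alternating minimization for non-smooth non-strongly convex optimization in Banach spaces. arXiv:1911.00404.
\bibitem{CP} A. Chambolle and T. Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. \emph{SMAI J. Comput. Math.} 1, 2015.
\bibitem{DO} J. Diakonikolas and L. Orecchia. Alternating randomized block coordinate descent. arXiv:1805.09185.
\bibitem{DTAB} R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte. Optimal complexity and certification of Bregman first-order methods. arXiv:1911.08510.
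\bibitem{guminov} S. Guminov, P. Dvurechensky, N. Tupitsa and A. Gasnikov. On a combination of alternating minimization and Nesterov's momentum. arXiv:1906.03622.
\bibitem{GN} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity} 31, 2015.
\bibitem{hong} M. Hong, X. Wang, M. Razaviyayn and Z.-Q. Luo. Iteration complexity analysis of block coordinate descent methods. arXiv:1310.6957.
\bibitem{kamri} Y. Kamri, F. Glineur, J. M. Hendrickx and I. Necoara. On the worst-case analysis of cyclic block coordinate descent type algorithms. arXiv:2507.16675.
\bibitem{LRS} R. Luo, A. Rodomanov and S. U. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604.
\bibitem{MS} R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.} 23, 2013.
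\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{Advances in Neural Information Processing Systems} 29, 2016.
\bibitem{ZC} H. Zhang and L. Cheng. Variants of alternating minimization method with sublinear rates of convergence for convex optimization. arXiv:1411.7120.
\end{thebibliography}

\end{document}
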